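# The Parallel Time of Approximate Scheduling with Two Machines per Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an unconditional lower bound on the parallel time needed to approximate the makespan on $m$ unrelated machines. With polynomially many processors, a randomized CRCW PRAM needs time $\Omega(\sqrt{\log m}/(\log\log m)^{3/2})$ to reach the ratio $2+\varepsilon$, or any constant or polylogarithmic ratio. This holds already for unit jobs that form the edges of a simple graph on the machines, and even for estimating the value of the linear relaxation. For these instances and ratios $\alpha\ge\log m$ we nearly determine the time. If $\lambda=\log m/\log(\alpha\log m)\ge2$, then the least depth of nonuniform polynomial-size circuits of unbounded fan-in lies between $\Omega(\sqrt\lambda/\log\lambda)$ and $O(\sqrt\lambda\log\lambda)$. The lower bound extends to the Generalized Assignment Problem, to densest subgraphs and to arboricity.

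## 1 Introduction

A parallel approximation algorithm is judged by its ratio, by the instances it accepts and by its running time. Serna and Xhafa [21] presented a $(2+\varepsilon)$-approximation in NC for scheduling $n$ jobs on $m$ unrelated machines, with $m$ fixed or $O(\log n)$. Their method is to approximate the linear relaxation with the algorithm of Luby and Nisan [18] and then to round.

The ratio and the number of machines are now well understood. Young's algorithm [23] and parallel rounding [16] give ratio $2+\varepsilon$ in polylogarithmic time for every $m$, and Bernstein, Gupta and Wang [7] obtain the same in a distributed model. For unrestricted $m$, Azar, Panigrahi and Vardi [4] show, under the Almost-Exponential Time Hypothesis, that no polynomial-time algorithm improves the ratio 2 of [15] by a constant. We ask how far the running time can be improved.

The classical lower bounds do not answer this. Parity needs time $\Omega(\log n/\log\log n)$ on a CRCW PRAM with polynomially many processors [6, 13], but approximate counting takes constant time [2, 3]. In particular, the makespan of a given schedule can be estimated in constant time. Constant-depth inapproximability is known for cliques [9, 20], through small planted subgraphs, whereas an overloaded set of machines may have to be polynomially large. We know of no earlier superconstant CRCW lower bound for approximating the makespan within an arbitrary constant factor.

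We study unit jobs with two eligible machines each, the unweighted case of Graph Balancing [10]. Repeated removal of vertices of low degree gives ratio $\alpha\ge3$ in $O(\log m/\log\alpha)$ rounds [5]. When local computation is free, as in the massively parallel model, $\tilde O(\sqrt{\log m})$ rounds suffice for a constant ratio [12], and $(\log\log m)^{O(1)}$ rounds suffice for ratio $O(\log\log m)$ [11].

In this paper we put
$$\lambda=\frac{\log m}{\log(\alpha\log m)},$$
assume $\lambda\ge 2$, and show that ratio $\alpha$ requires time $\Omega(\sqrt\lambda/\log\lambda)$ with polynomially many processors. Thus the round bound of [11] has no PRAM counterpart. For $\alpha\ge\log m$ we also construct polynomial-size circuits of depth $O(\sqrt\lambda\log\lambda)$ for these instances, which is almost quadratically faster than removing vertices.

The proof goes as follows. A hard instance is a union of random stars, arranged in levels. The stars of each level hide the deeper ones, and only the deepest level overloads any machines. We show that a search whose result survives the deletion of everything it did not find is likely to find mostly shallow stars. Consequently, fixing a few levels reduces one more layer of a circuit to small decision trees. The numbers of stars at a machine must decrease geometrically with the level. This forces $H$ levels to occupy a number of machines exponential in $H^2$, which explains the square root.

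The layer-by-layer plan is Håstad's [13], and one step uses an encoding in the manner of Razborov [19]. The idea of spending several levels of a distribution on one layer of gates comes from Aiello, Goldwasser and Håstad [1]. Our stability condition is the one used for sample compression [8]. The new ingredients are the distribution and the comparison of its levels in Proposition 4.

### Preliminaries

Logarithms are binary. Circuits are nonuniform and have NOT gates and AND and OR gates of unbounded fan-in. Size is the number of gates, and depth does not count NOT gates. A randomized circuit is a distribution on circuits that is correct with probability at least $2/3$ on every admissible input.

A CRCW PRAM with the standard instruction set, running in time $\tau$, is simulated by circuits of depth $O(\tau)$ and of size polynomial in $\tau$, the input length and the number of processors [22]. We therefore state our results for circuits. We will need approximate counting in the following form (see also [17, Appendix A]).

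**Theorem 1.** [2, 3] *For every constant $c$ there are circuits of constant depth and polynomial size that, given $N$ bits of which $w$ are ones, output an integer between $w$ and $(1+1/\log^cN)w$.*

We also use the Chernoff bound $\Pr[X\ge R]\le2^{-R}$, valid for a sum $X$ of independent indicators when $R\ge6\,\mathbb EX$.

## 2 Scheduling with Two Machines per Job

An instance is a simple graph $G$ on $m$ machines, given by its adjacency bits. Every edge is a job, with processing time 1 on its endpoints and $\infty$ elsewhere. A schedule gives every edge to one of its endpoints. Let $\mathrm{OPT}(G)$ be the minimum makespan, and let $\mathrm{LP}(G)$ be the value of the relaxation in which jobs may be split, which is (LP1) in [21]. If $\rho(G)$ is the largest ratio of edges to vertices in a subgraph, then
$$\rho(G)\le\mathrm{LP}(G)\le\mathrm{OPT}(G).$$

Our lower bounds also apply when the input is a matrix of processing times. Create a job for every pair of machines, and move the job of a nonadjacent pair to two machines of its own. This uses $m^2$ machines, and each matrix entry depends on at most one adjacency bit.

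**Parameters.** Fix $\alpha\ge1$, a size $s\ge m\ge2$ and a depth $d\ge1$. Put
$$u=\lceil1000\,\alpha\log s\rceil,\qquad t=\lceil\log_us\rceil+2,\qquad K=\lceil\log(8t)\rceil,\qquad H=dK. \tag{1}$$
Until Theorem 6 we assume that
$$u^{1600H^2}\le m. \tag{2}$$
Then $t\le u/100$, $K+1\le u$, $H+2\le u$ and $m\le2^u$. Let $k=u^3$, $q=u^{-2}$ and $\sigma_0=1$. For $0\le j\le H$ define
$$D_j=u^{66(H+1-j)},\qquad \sigma_{j+1}=\sigma_j/D_j,\qquad M=u^{300H^2}/\sigma_{H+1},\qquad c_j=M\sigma_jk^{\lfloor j/K\rfloor}.$$
We have $c_j\le M\le u^{500H^2}$. By (2) we can choose disjoint sets of machines $V$ and $W$ with $|V|=M$ and $|W|=M^3$. The other machines stay isolated.

**The random stars.** A *star* is a tuple $e=(w;v_1,\dots,v_k)\in W\times V^k$, with *centre* $w$ and *leaves* $v_1,\dots,v_k$. For a set $X$ of stars, $G(X)$ is the simple graph that joins the centre of each star to its leaves.

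Give the machines $v\in V$ independent *ranks* $\ell(v)\in\{0,\dots,H+1\}$ with $\Pr[\ell(v)\ge j]=\sigma_j$. Let $R_j=\{v:\ell(v)\ge j\}$, and for $j\le H$ let
$$\mu_j(v)=(1-q)\frac{\mathbf 1[v\in R_j]}{M\sigma_j}+q\,\frac{\mathbf 1[v\in R_{j+1}]}{M\sigma_{j+1}}.$$
Given the ranks, put each pair $(e,j)$, where $0\le j\le H$, into a set $Y_0$ independently with probability
$$\frac{c_j}{M^3}\,\mu_j(v_1)\cdots\mu_j(v_k). \tag{3}$$
We call $j$ the *level* of the pair. When a set of pairs is used as a set of stars, the levels are ignored. A star of level $j$ has all its leaves in $R_j$, and typically about a fraction $q$ of them in $R_{j+1}$.

Set $B_0=\emptyset$. For $r=0,\dots,d-1$, form $Z_r$ by keeping each pair of $Y_r$ independently with probability $1/k$. Let $N_r$ consist of the pairs of $Z_r$ with level in $[rK,(r+1)K)$, and put
$$B_{r+1}=B_r\cup N_r,\qquad Y_{r+1}=Z_r\setminus N_r.$$
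Only level $H$ occurs in $Y_d$. Finally, let $B=B_d$, and form $C$ by keeping each pair of $Y_d$ independently with probability $1/u$. The two instances to be distinguished are $G(B)$ and $G(B\cup C)$.

**Overlaps.** For a set $U$ of stars, let $\delta_v$ count the occurrences of $v$ as a leaf in $U$. Put $x(U)=\sum_v(\delta_v-1)$. Here and below, sums and products over $v$ attached to $U$ range over the leaves that occur. We call $U$ *sparse* if
$$x(U')\le\Bigl(1+\frac1{2H}\Bigr)|U'|\qquad\text{for all }U'\subseteq U.$$
For $1\le i\le H$ put $\Gamma_i(U)=(c_i/c_{i-1})^{|U|}D_i^{x(U)}$. Since $c_i/c_{i-1}\le u^3/D_{i-1}$, $D_i/D_{i-1}=u^{-66}$ and $D_i^{1/(2H)}\le u^{33}$, we have
$$\Gamma_i(U)\le u^{-30|U|}\qquad\text{if $U$ is sparse.} \tag{4}$$

The next estimate will be used twice. Fix $j\le H$ and condition on the values $\min(\ell(v),j)$. For $i\ge j$ put $\nu_i=M\sigma_j\mu_i$. Let $U$ have its leaves in $R_j$, and give each $e\in U$ a label $i(e)\in\{j,\dots,H\}$. Define

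- $U_i=\{e\in U:i(e)\ge i\}$;
- $a_v$, the product of $\nu_{i(e)}(v)$ over all occurrences of $v$;
- $Q_v$, the product of $D_{j+1}\cdots D_{i(e)}$ over all occurrences of $v$ except one with the largest label.

**Proposition 2.** *We have $\mathbb E\,\nu_i(v)=1$ for $v\in R_j$, and*
$$\mathbb E\,a_v\le D_j^{\delta_v-1}Q_v,\qquad \prod_{e\in U}c_{i(e)}\prod_vQ_v=c_j^{|U|}\prod_{i>j}\Gamma_i(U_i).$$

*Proof.* For $v\in R_j$, the conditional probability of $v\in R_i$ is $\sigma_i/\sigma_j$. This gives the mean. Moreover $\nu_i\le\sigma_j/\sigma_{i+1}=D_j\cdots D_i$. To bound $\mathbb E\,a_v$, use the mean for the excepted occurrence and this maximum for the others.

For $i>j$, the exponent of $D_i$ in $Q_v$ is one less than the number of occurrences of $v$ in $U_i$, or zero if there is none. These exponents add up to $x(U_i)$. Finally, $c_{i(e)}=c_j\prod_{j<i\le i(e)}c_i/c_{i-1}$. $\square$

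**Proposition 3.** *With probability at least $0.95$ the following hold:*

- *a) The pairs of $Y_0$ have distinct centres.*
- *b) Every set of at most $u^2$ stars of $Y_0$ is sparse.*
- *c) $\mathrm{OPT}(G(B))\le12u$.*
- *d) $\rho(G(B\cup C))\ge u^2/18>12\alpha u$.*

*Proof.* We exclude five events, each of probability below $0.01$.

We begin with b). If it fails, take a minimal set $U$ that is not sparse, with a level for each of its stars. Put $z=|U|\le u^2$, $x=x(U)$ and $y=x-z$. Then $y\ge1$, $z<2Hy$ and $x\le3Hy$.

List the stars in some order. The *shape* of the list records their levels and which of the $kz$ leaf positions hold equal machines. For given $z$ and $y$, the number of shapes is at most $(H+1)^z(kz)^{2x}\le u^{32Hy}$.

Fix the shape of such a minimal set, and let $b$ be its least level. There are at most $M^{3z}M^{kz-x}$ lists with this shape. By (3) and Proposition 2 with $j=0$, the expected number present in $Y_0$ is at most
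$$M^{-x}D_0^x\,c_0^z\prod_{i\ge1}\Gamma_i(U_i)\le c_b^z\,(M\sigma_{b+1})^{-x}.$$
Here we used that $U_i=U$ for $i\le b$, while for $i>b$ the set $U_i$ is a proper subset and (4) applies. Since $c_b\le M\sigma_{b+1}D_0$, the last expression is at most
$$D_0^z\,u^{-300H^2y}\le u^{264H^2y-300H^2y}.$$
Summing over shapes, $z$ and $y$ bounds the probability by $u^2\sum_{y\ge1}u^{-4y}<0.01$.

Next, Chebyshev's inequality shows that $|R_j|$ lies within $(1\pm1/k)M\sigma_j$ for all $j$, except with probability $(H+2)k^2u^{-300}$. Fix such ranks. Then $\mu_j(V)=\sum_{v\in V}\mu_j(v)$ lies within $1\pm1/k$, so $1/4\le\mu_j(V)^k\le3$.

For a), the expected size of $Y_0$ is at most $3uM$, divided equally among the centres. The expected number of coincidences of centres is therefore at most $(3uM)^2/M^3<0.01$.

For c), the probability that $(e,j)$ belongs to $B$, for $j<H$, is (3) with $c_j$ replaced by $M\sigma_j/k$. In a star of level $j$, give an edge to its leaf if the leaf has rank exactly $j$, and to the centre otherwise. A leaf of rank $j$ has $\mu_j(v)\le1/(M\sigma_j)$, so the expected number of stars that give it a job is at most 3. Also,
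$$\frac{\mu_j(R_{j+1})}{\mu_j(V)}\le\frac{1+1/k}{1-1/k}\Bigl(q+\frac1{D_j}\Bigr)\le2q .$$
As $2qk=2u$, the Chernoff bound shows that the expected number of stars of level $j$ in $B$ with $12u$ or more leaf positions in $R_{j+1}$ is at most $3M2^{-12u}$. So, outside an event of probability $(M+3HM)2^{-12u}$, no leaf receives more than $12u$ jobs and no star gives more than $12u$ to its centre. Together with a), this proves c).

For d), we have $\mathbb E|C|\ge M\sigma_H/(4u)$. By Chebyshev's inequality, $|C|\ge M\sigma_H/(8u)$ except with probability below $0.01$. By b), each star has at least $k-1$ distinct leaves. By a), $G(C)$ then has at least $(k-1)|C|$ edges. They lie on at most $|C|+|R_H|\le17u|C|$ vertices, and $(k-1)/(17u)\ge u^2/18$. $\square$

## 3 Reducing the Gates of a Circuit to Shallow Decision Trees

A *rule* $\Phi$ assigns to every set $Z$ of stars a subset $\Phi(Z)\subseteq Z$. It is *stable* if
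$$\Phi(Z)\subseteq Z'\subseteq Z\quad\text{implies}\quad\Phi(Z')=\Phi(Z).$$
We first show that a stable rule is unlikely to favour deep stars. No bound on the complexity of the rule is needed.

**Proposition 4.** *Let $r<d$ and $rK\le j<H$. Condition on the values $\min(\ell(v),j)$ and on all random choices for pairs of level below $j$. Let $Z$ consist of the pairs of $Z_r$ with level at least $j$, and let $\Phi$ be a fixed stable rule. The probability that $\Phi(Z)$ is sparse, has more than $t$ stars, and has at least half of its stars present at levels above $j$, is at most $u^{-8t}$.*

*Proof.* The choices for lower levels depend on the ranks only through $\min(\ell(v),j)$. The ranks in $R_j$ thus remain independent, with the distribution used in Proposition 2. Given these ranks, the pairs $(e,i)$ with $i\ge j$ enter $Z$ independently, with probabilities
$$\kappa\,c_i\,\nu_i(v_1)\cdots\nu_i(v_k),$$
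where $\kappa$ is a constant. These probabilities are nondecreasing in every rank.

For a set $U$ with leaves in $R_j$ and a labelling $i(\cdot)$, let $P(U,i)$ be the probability that $\Phi(Z)=U$ and that $(e,i(e))\in Z$ for all $e\in U$. Write $P_0(U)$ for this probability when all labels equal $j$. The events $\Phi(Z)=U$ are disjoint, so
$$\sum_UP_0(U)\le1. \tag{5}$$

Let $\varphi(\ell)=\Pr[\Phi(U\cup Z)=U\mid\ell]$. The event involves only stars outside $U$. Hence, with $b_v=\nu_j(v)^{\delta_v}$,
$$P(U,i)=\kappa^{|U|}\prod_ec_{i(e)}\cdot\mathbb E\Bigl[\varphi\prod_va_v\Bigr],\qquad P_0(U)=(\kappa c_j)^{|U|}\,\mathbb E\Bigl[\varphi\prod_vb_v\Bigr]. \tag{6}$$
By stability, the event $\Phi(U\cup Z)=U$ survives deletions from $Z$. Therefore $\varphi$ is nonincreasing in every rank.

Put $C_v=1+1/k$ if $\delta_v=1$, and $C_v=(2/q)^{\delta_v}Q_v$ if $\delta_v\ge2$. We claim that, for every $h$,
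$$\mathbb E\bigl[a_v\mathbf 1[\ell(v)\le h]\bigr]\le C_v\,\mathbb E\bigl[b_v\mathbf 1[\ell(v)\le h]\bigr]. \tag{7}$$
If all labels at $v$ equal $j$, then $a_v=b_v$ and (7) is clear. Otherwise $a_v$ vanishes at rank $j$, and it suffices to show that
$$\mathbb E\,a_v\le C_v\,\mathbb E\bigl[b_v\mathbf 1[\ell(v)\le j+1]\bigr].$$

- If $\delta_v=1$, then $a_v$ and $b_v$ both have mean 1. Ranks above $j+1$ contribute at most $D_j\sigma_{j+2}/\sigma_j=1/D_{j+1}\le1/(k+1)$ to the mean of $b_v$.
- If $\delta_v\ge2$, then rank $j+1$ has probability at least $1/(2D_j)$, and at this rank $b_v\ge(qD_j)^{\delta_v}$. It remains to compare with the bound on $\mathbb E\,a_v$ in Proposition 2.

This proves (7). A nonnegative nonincreasing function of $\ell(v)$ is a nonnegative combination of the indicators in (7). Since the ranks are independent, we can replace $a_v$ by $C_vb_v$ one leaf at a time, and obtain
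$$\mathbb E\Bigl[\varphi\prod_va_v\Bigr]\le\prod_vC_v\cdot\mathbb E\Bigl[\varphi\prod_vb_v\Bigr].$$

Now let $U$ be sparse, with $z$ stars. The leaves with $\delta_v=1$ contribute at most $(1+1/k)^{kz}\le3^z$ to $\prod_vC_v$. The other leaves have at most $2x(U)\le3z$ occurrences in all. Thus $\prod_vC_v\le(24u^6)^z\prod_vQ_v$. From (6), Proposition 2 and (4),
$$P(U,i)\le(24u^6)^z\prod_{e\in U}u^{-30(i(e)-j)}\cdot P_0(U).$$
Sum this over the labellings with at least $z/2$ labels above $j$. The result is at most
$$(24u^6)^z\,2^z\,(2u^{-30})^{z/2}P_0(U)\le u^{-8z}P_0(U).$$
Summing over the sparse sets with $z>t$ and using (5) completes the proof. $\square$

### Evaluating One Gate

A Boolean function $g$ on sets of stars is *simple on $Y$* if a decision tree of depth at most $t$ computes $g(X)$ for all $X\subseteq Y$, by asking whether elements of $Y$ belong to $X$. The tree may depend on $Y$ in any way. For this reason the following procedure is defined from the functions alone, and not from their trees.

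The procedure is given functions $g_1,\dots,g_p$ and a set $Z$, and evaluates $\bigvee_ig_i(X)$ for an unknown $X\subseteq Z$. It keeps a set $A$, initially empty. To *examine* a set is to ask, for each of its stars in turn, whether it belongs to $X$, and to add it to $A$ if so. A set is *fresh* if it consists of at most $t$ stars of $Z$, none examined before. Stars, sets and pairs $(i,F)$ are ordered once and for all, independently of $Z$. The procedure repeats the following round.

1. Take the first pair $(i,F)$ with $F$ fresh and $g_i(A\cup F)=1$. If there is none, stop with answer 0. Otherwise examine $F$. If $F\not\subseteq X$, the round ends.
2. Take the first fresh $F'$ with $g_i(A\cup F')=0$. If there is none, stop with answer 1. Otherwise examine $F'$.

A round examines at most $2t$ stars. A round that does not stop examines at least one, so the procedure terminates.

**Proposition 5.** *Let $g_1,\dots,g_p$ be simple on $Y$. The following hold:*

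- *a) For all $X\subseteq Z\subseteq Y$ the answer is correct.*
- *b) Form $Z$ by keeping each star of $Y$ independently with probability $1/k$. Except with probability $u^{-t}$, there is no $X\subseteq Z$ for which the procedure completes $4t$ rounds without stopping and receives at most $t$ negative answers in those rounds.*

*Proof.* Fix a tree for each $g_i$ on $Y$.

For a), consider any moment of the run and any $i$. Let $F$ consist of the unexamined stars of $X$ that the tree of $g_i$ queries on input $X$. Then $F$ is fresh, and the tree follows the same path on $A\cup F$ as on $X$. So some fresh $F$ satisfies $g_i(A\cup F)=g_i(X)$. This justifies both ways of stopping.

For b), choose one such $X$ for every exceptional $Z$. At least $3t$ of the $4t$ rounds reach step 2, and we consider the first $3t$ of these. At step 2 we have $g_i(A)=1$ and $g_i(A\cup F')=0$. The path of the tree of $g_i$ on input $A$ must therefore query a star of $F'$. Mark one such star in each of these rounds, and let $Z^*$ be $Z$ without the $3t$ marked stars.

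Record the position of each marked star on its path. Record also which of the at most $8t^2$ questions were answered negatively. There are at most $t^{3t}(8t^2+1)^t\le u^{5t}$ possible records.

We recover $Z$ from $Z^*$ and the record by simulating the run. On reaching step 2, we know $i$ and $A$, so we find the marked star on its path and restore it before choosing $F'$. At every choice, the available stars form a subset of $Z$. This subset contains the set chosen in the true run, because the stars still missing are examined only later. Hence the simulation makes the same choices, and restores all marked stars.

The probability of $Z$ is $(k-1)^{-3t}$ times that of $Z^*$. The exceptional sets thus have total probability at most $u^{5t}(k-1)^{-3t}\le u^{-t}$. $\square$

From Propositions 3, 4 and 5 we obtain the lower bound.

**Theorem 6.** *Let $\alpha\ge1$ and $s\ge m\ge2$, and define $u$ and $K$ by (1). Suppose that a randomized circuit of size at most $s$ and depth $d\ge1$ distinguishes the graphs on $m$ vertices with $\mathrm{OPT}(G)\le12u$ from those with $\rho(G)>12\alpha u$. Then*
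$$d>\frac1{40K}\sqrt{\frac{\log m}{\log u}}.$$

*Proof.* Suppose not. Then (2) holds and the construction of Section 2 applies. First fix a deterministic circuit of size at most $s$ and depth at most $d$. For a gate $g$, let $g^r(X)$ be its value on $G(B_r\cup X)$. This is defined for every set $X$ of stars. Consider the statement

$(I_r)$: for every gate $g$ of depth at most $r$, the function $g^r$ is simple on $Y_r$.

Let $\mathcal E$ be the event that parts a) and b) of Proposition 3 hold. It is determined by $Y_0$. On $\mathcal E$, each input bit depends on at most one star of $Y_0$, so $(I_0)$ holds.

Restriction and negation preserve simplicity. To pass from $(I_r)$ to $(I_{r+1})$, it is therefore enough to treat a gate $f=\bigvee_ig_i$ of depth $r+1$, an AND gate being handled by negation. We bound the probability that $\mathcal E$ and $(I_r)$ hold but $f^{r+1}$ is not simple on $Y_{r+1}$.

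Run the procedure for the functions $g_i^r$ on $Z_r$, with $N_r\subseteq X\subseteq Z_r$. The answers about $N_r$ are known in advance. By Proposition 5 a), we get a decision tree for $f^{r+1}$ on $Y_{r+1}$. If $f^{r+1}$ is not simple, some run examines more than $t$ stars of $Y_{r+1}$. Cut this run at the end of the round in which that first happens, and let $U$ be the set of stars examined.

Only stars of $Y_{r+1}$ receive negative answers. There are thus at most $t$ negative answers before the last round, and at most $3t$ in all. Apply Proposition 5 b), conditioning on all choices made before $Z_r$. Outside an event of probability $u^{-t}$, the cut run has at most $4t$ rounds. Then $|U|\le8t^2\le u^2$, and $U$ is sparse.

Let $n_j$ count the stars of $U$ with level at least $j$. We have $n_{rK}\le8t^2$, $n_{(r+1)K}>t$ and $2^K\ge8t$. Hence some $j\in[rK,(r+1)K)$ satisfies
$$n_j>t\qquad\text{and}\qquad n_{j+1}\ge n_j/2. \tag{8}$$

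A *script* specifies a number of rounds, at most $4t$, and a set of at most $3t$ of the first $8t^2$ questions. There are at most $4t(8t^2+1)^{3t}\le u^{7t}$ scripts. For a script and an arbitrary set $Z$, run the procedure on $Z$ for that many rounds or until it stops, answering negatively exactly the specified questions. Let $\Psi(Z)$ be the set examined. Deleting unexamined stars changes none of the choices, so $\Psi$ is stable. It depends only on the circuit, the gate, the script and $B_r$. Moreover, $U=\Psi(Z_r)$ for some script.

Fix a script and $j$, and condition as in Proposition 4. We do not condition on $\mathcal E$ or $(I_r)$. The conditioning fixes $B_r$ and the set $Z^-$ of stars of $Z_r$ with level below $j$. So
$$\Phi(Z)=\Psi(Z^-\cup Z)\setminus Z^-$$
is a fixed stable rule. On $\mathcal E$ every star has a single level, and a sparse $U=\Psi(Z_r)$ satisfying (8) gives the event of Proposition 4.

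The failure probability for $f$ is consequently at most $u^{-t}+Ku^{7t}u^{-8t}\le u^{1-t}$. Summed over all gates, this is at most $su^{1-t}\le1/u$.

Suppose that $(I_d)$ holds. On input $\emptyset$, the tree of the output gate queries at most $t$ stars of $Y_d$. With probability at least $1-t/u\ge0.99$, none of them lies in $C$. The circuit then gives the same answer on $G(B)$ and $G(B\cup C)$. Altogether, any fixed circuit gives different answers with probability at most $0.05+1/u+0.01<0.1$.

On the other hand, whenever parts c) and d) of Proposition 3 hold, the randomized circuit is correct on both graphs with probability at least $1/3$. It thus gives different answers with probability at least $0.95/3$, a contradiction. $\square$

An *$\alpha$-estimate* of a quantity is a number of $O(\log m)$ bits that lies between the quantity and $\alpha$ times the quantity.

**Theorem 7.** *Consider randomized circuits that, for every simple graph on $m$ machines, find an $\alpha$-approximate schedule or an $\alpha$-estimate of $\mathrm{OPT}$ or of $\mathrm{LP}$.*

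- *a) If their size is polynomial in $m$ and $\lambda\ge2$, their depth is $\Omega(\sqrt\lambda/\log\lambda)$.*
- *b) If $\alpha\le(\log m)^{O(1)}$, their depth is $\Omega(\sqrt{\log m}/(\log\log m)^{3/2})$, even for size $2^{(\log m)^{O(1)}}$.*

*Proof.* Theorem 1 turns an $\alpha$-approximate schedule into a $2\alpha$-estimate of $\mathrm{OPT}$. Take $u$ as in (1) with $2\alpha$ in place of $\alpha$. Comparing a $2\alpha$-estimate with $24\alpha u$ solves the problem of Theorem 6 for ratio $2\alpha$. These steps add constant depth and polynomial size.

In case a) we have $\log u=\Theta(\log(\alpha\log m))$, $t=O(\lambda)$ and $K=O(\log\lambda)$. In case b), both $\log u$ and $K$ are $O(\log\log m)$. $\square$

## 4 Finding a Schedule in Nearly Matching Depth

The algorithm has two phases. The first shrinks the set of machines quickly, and postpones a subgraph of moderate degree. The second lowers that degree by counting walks. It uses a bound of Hayes [14] on the spectral radius, whose short proof we include. Counts of paths also guide the orientation in [11].

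**Theorem 8.** *Let $m$ be sufficiently large, $\alpha\ge\log m$ and $\lambda\ge2$. There is a deterministic circuit of size $m^{O(1)}$ and depth $O(\sqrt\lambda\log\lambda)$ that finds an $\alpha$-approximate schedule for every simple graph on $m$ machines.*

*Proof.* We run the algorithm below for all $a\in\{1,\dots,m\}$ in parallel, and give any edge left unassigned to its smaller endpoint. We estimate each makespan within a factor 2 by Theorem 1, and return the schedule with the least estimate. It suffices to obtain makespan at most $\alpha a/2$ when $a=\mathrm{OPT}(G)$. In that case every vertex set $S$ spans at most $a|S|$ edges.

Put $\beta=\alpha^{1/8}\ge16$ and $D=\beta^{\lceil\sqrt\lambda\rceil}$. Note that $\log m/\log\beta\le16\lambda$.

*First phase.* Let $V_0$ be the set of all machines. Given $V_i$, use Theorem 1 to find two sets.

- The set $S_i\subseteq V_i$ contains every vertex of degree above $2aD$ in $G[V_i]$, and none of degree at most $aD$. Hence $|S_i|\le2|V_i|/D$.
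- The set $S_i'\subseteq V_i\setminus S_i$ contains every vertex of $V_i\setminus S_i$ with more than $4a$ neighbours in $S_i$, and none with at most $2a$. Since $2a|S_i'|\le a(|S_i|+|S_i'|)$, we have $|S_i'|\le|S_i|$.

Let $V_{i+1}=S_i\cup S_i'$. Every vertex of $V_i\setminus V_{i+1}$ takes its edges to $S_i$, and its other edges in $G[V_i]$ are postponed. Both endpoints of an edge postponed in this round lie outside $S_i$.

As $|V_{i+1}|\le4|V_i|/D$, no vertex is left after $r=O(\sqrt\lambda)$ rounds of constant depth. Each machine has then received at most $4a$ jobs, and the postponed graph has maximum degree at most $2aDr$.

*Second phase.* Suppose that the remaining graph has adjacency matrix $A$ and maximum degree at most $\Delta$, where $\Delta>a$. An optimal schedule gives a decomposition $A=P+P^{\mathsf T}$, in which $P$ is nonnegative with row sums at most $a$ and column sums at most $\Delta$. Hence $\|A\|_2\le2\sqrt{a\Delta}$. Put
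$$\Lambda=2\beta\sqrt{a\Delta},\qquad L=\Bigl\lceil\frac{\log m}{\log\beta}\Bigr\rceil,\qquad y=\sum_{i=0}^{L-1}(A/\Lambda)^i\mathbf 1 .$$
The entries of $(A/\Lambda)^L\mathbf 1$ are at most $\beta^{-L}\sqrt m\le1$, so $Ay\le\Lambda y$. We compute a vector $\tilde y$ with $y\le\tilde y\le2y$. Then, for every $v$,
$$\sum_{w\sim v}\tilde y_w\le2\Lambda\tilde y_v. \tag{9}$$

Let $\theta=\Delta/(2\Lambda\beta)$. Give the edge $vw$ to $v$ if $\tilde y_w\ge\theta\tilde y_v$, choosing the smaller endpoint if both qualify. By (9), a machine receives at most $2\Lambda/\theta=16\beta^3a$ jobs. An edge $vw$ that remains has $\tilde y_w>\tilde y_v/\theta$. So, by (9) again, the remaining degrees are at most $2\Lambda\theta=\Delta/\beta$.

After $\lceil\log_\beta(2Dr)\rceil=O(\sqrt\lambda)$ rounds all degrees are at most $a$. The final makespan is $O(\beta^3\sqrt\lambda)\,a=O(\alpha^{7/8})\,a$, which is at most $\alpha a/2$ for large $m$.

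*Computing $\tilde y$.* The nonzero numbers involved lie between $2^{-O(\log^2m)}$ and $2^{O(\log^2m)}$. Store them in floating point with $O(\log\log m)$ bits, always rounding upwards. Products and comparisons are then table lookups. To add at most $m^2$ numbers, round each up to a multiple of $m^{-3}$ times the largest, write the multiples in unary and apply Theorem 1.

A product of nonnegative matrices can thus be computed in constant depth, with each entry overestimated by a factor of at most $1+1/\log^2m$. Balanced product trees give all powers $A^i$ with $i<L$ in depth $O(\log L)=O(\log\lambda)$. Since $L\le\log m$, the accumulated factor, including the final sums, is less than 2. $\square$

By Theorems 7 and 8, polynomial-size circuits of constant depth can achieve ratio $\alpha(m)$ on these instances if and only if $\alpha(m)=m^{\Omega(1)}$.

## 5 Extension

Theorem 6 applies to other problems as well.

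### 5.1 The Generalized Assignment Problem

Here every placement of a job also has a cost, and a makespan bound $T$ is given. The guarantee stated in [21] is cost within a factor $2+\varepsilon$ and makespan at most $2T$. The second requirement alone forces the lower bound.

**Theorem 9.** *Let $\alpha\ge1$ and $\lambda\ge2$. Suppose that polynomial-size randomized circuits find a schedule of makespan at most $\alpha T$ whenever one of makespan at most $T$ exists. Then their depth is $\Omega(\sqrt\lambda/\log\lambda)$, whatever they guarantee about the cost.*

*Proof.* Use Theorem 6 with ratio $2\alpha$. Let $T=12u$ and let all costs be 1. Read the output as a schedule, giving a job to its smaller endpoint if the output does not place it validly. Compute a 2-estimate of the makespan. If $\mathrm{OPT}(G)\le T$, the estimate is at most $2\alpha T$ with probability at least $2/3$. If $\rho(G)>2\alpha T$, it always exceeds $2\alpha T$. $\square$

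### 5.2 Densest Subgraphs and Arboricity

**Theorem 10.** *Both bounds of Theorem 7 hold for $\alpha$-estimating the maximum density $\rho(G)$, the arboricity or the degeneracy of a simple graph on $m$ vertices.*

*Proof.* Each of these quantities lies between $\rho(G)$ and $2\rho(G)$. An $\alpha$-estimate therefore solves the problem of Theorem 6 with ratio $2\alpha$. $\square$

## 6 Conclusions

When the number of machines is unrestricted, the guarantees of [21] cannot be obtained in time $(\log m)^{1/2-\delta}$ with polynomially many processors, for any fixed $\delta>0$. Allowing a polylogarithmic ratio does not help. Neither does a faster rounding method, since the bound holds for the value of the linear relaxation. The hard instances have at most $m^2$ jobs, and we make no claim for $m=O(\log n)$.

For unit jobs forming a simple graph, the exponent $1/2$ is the correct one for nonuniform circuits at every polylogarithmic ratio of at least $\log m$. For constant ratios above 2 on these instances, we leave open the gap between our lower bound and the $O(\log m)$ rounds of vertex removal.
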